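# A stable algorithm for equilibrium systems with error quadratic in $\chi_A$

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium system with a positive diagonal matrix $D$, an $m\times n$ matrix $A$ of rank $n$, and right-hand side $(\mathbf b,\mathbf 0)$ is a weighted least squares problem. Vavasis showed that it can be solved with an error bound independent of $D$. For $\|A\|=1$ his bound can be of order $u\chi_A^4\|\mathbf b\|$, where $u$ is the unit roundoff and $\chi_A$ is Stewart's constant. We give a working-precision algorithm whose error is at most $Cm^8u\chi_A^2\|\mathbf b\|$ for every $D$, provided that $Cm^8u\chi_A\le1$, where $C$ is an absolute constant. The bound holds even if $A$ itself is known only to working precision. In that setting we show that it is optimal in the worst case, up to a factor polynomial in $m$. The main tool is a strengthening of Stewart's theorem: a diagonal similarity makes all entries of a scaled projector at most 16 in magnitude, while the columns of the correspondingly scaled pseudoinverse keep norm at most $2\chi_A$.

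## 1 Equilibrium systems

Optimization, electrical networks, structures and finite elements all lead to linear systems of the form

$$\begin{pmatrix}D&-A\\A^T&0\end{pmatrix}\begin{pmatrix}\mathbf x\\\mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf b\\\mathbf c\end{pmatrix};\tag{1}$$

see Strang [1986]. The entries of $D$ often span many orders of magnitude. We ask how accurately (1) can be solved under the following assumptions.

**A1.** *$D$ belongs to the set $\mathcal D$ of $m\times m$ diagonal matrices with positive diagonal entries $d_1,\dots,d_m$. Its condition number is arbitrary.*

**A2.** *$A$ is a real $m\times n$ matrix of rank $n$.*

**A3.** *$\mathbf c=\mathbf 0$, and the main quantity wanted is $\mathbf y$.*

**A4.** *Arithmetic is binary floating point with unit roundoff $u$, without overflow or underflow. The input consists of floating-point $D$, $\mathbf b$ and $\tilde A$, where $\|\tilde A-A\|_F\le u\|A\|_F$.*

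A4 includes the case $\tilde A=A$. It also covers matrices whose entries, such as direction cosines, must be rounded on input. Errors and condition numbers always refer to $A$, not to $\tilde A$. Norms without a subscript are 2-norms.

Put

$$G=G(D)=(A^TD^{-1}A)^{-1}A^TD^{-1},\qquad P=AG.$$

Then $\mathbf y=-G\mathbf b$ and $D\mathbf x=\mathbf b-P\mathbf b$. Stewart [1989] proved that

$$\chi_A=\sup_{D\in\mathcal D}\|G(D)\|\quad\text{and}\quad\bar\chi_A=\sup_{D\in\mathcal D}\|AG(D)\|$$

are finite. We write $\phi_A=\chi_A\|A\|$. If $\operatorname{cond}(A)$ is the ordinary condition number, then $1\le\bar\chi_A\le\phi_A\le\operatorname{cond}(A)\bar\chi_A$.

Vavasis [1992] called an algorithm *stable* if its error is at most $u f(A)\|\mathbf b\|$ for some function $f$, and he constructed a stable algorithm. Our main result, Theorem 4, is an algorithm that satisfies

$$\|\mathbf y-\hat{\mathbf y}\|\le Cm^8\,u\,\phi_A\chi_A\|\mathbf b\|\qquad\text{whenever }Cm^8u\phi_A\le1.\tag{2}$$

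It uses no extra precision and no estimate of $\chi_A$. The analysis covers all rounding errors and all rank decisions.

Section 2 reviews earlier work, and Section 3 strengthens Stewart's theorem. Section 4 shows that, under A4, the factor $\phi_A\chi_A$ in (2) cannot be reduced. The algorithm is presented in Section 5 and completed in Sections 6 and 7. Section 8 gives a variant that takes $O(m^2n)$ operations apart from factors logarithmic in $m$ and $1/u$, at the price of a higher power of $m$ in (2).

## 2 Stewart's constants and earlier algorithms

Let $\mathbf a_i^T$ be row $i$ of $A$, and let $A_B$ consist of the rows indexed by $B$. We call $B$ a *basis* if $A_B$ is square and nonsingular. For a basis $B$, define $G_B$ by $G_B\mathbf b=A_B^{-1}\mathbf b_B$.

The following result comes from the work of Dikin [1974], Stewart [1989], Todd [1990] and O'Leary [1990]; see Forsgren [1996] for this form.

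**Theorem 1.** *With the maxima taken over all bases, $\chi_A=\max\|A_B^{-1}\|$ and $\bar\chi_A=\max\|AA_B^{-1}\|$.*

The reason is that $G(D)$ is a convex combination of the matrices $G_B$, and that $G(D)\to G_B$ when $d_i\to\infty$ for all $i\notin B$. Independent rows extend to a basis, so

$$\|A_J^T\mathbf z\|\ge\|\mathbf z\|/\chi_A\quad\text{if the rows of }A_J\text{ are independent.}\tag{3}$$

The nullspace-scaled hybrid (NSH) method of Vavasis [1992] solves a system with matrix $[A,V]$, where $V$ is a nullspace basis for $A^TD^{-1}$. His main theorem (Theorem 3 there) states that a solution of this system with backward error $\epsilon\le1/(3\kappa_A)$ satisfies

$$\|\mathbf y-\hat{\mathbf y}\|\le3\epsilon\frac{\kappa_A^2}{\|A\|}\|\mathbf b\|,\qquad\kappa_A=2\phi_A+2\theta(1+\bar\chi_A).\tag{4}$$

Here $\theta$ bounds the condition number of $V$, and his construction gives $\theta$ of order $\bar\chi_A$.

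To compare (2) and (4), take $\|A\|=\|\mathbf b\|=1$ and ignore dimension factors. Then (4) is of order $\epsilon(\chi_A^2+\bar\chi_A^4)$ and requires $\epsilon(\chi_A+\bar\chi_A^2)$ to be small, before the errors in computing $V$ are counted. Bound (2) removes the $\bar\chi_A$ term from both the conclusion and the hypothesis.

Vavasis also proposed an ideal bound of order $u\chi_A\bar\chi_A\|\mathbf b\|$, derived from perturbations of $D$ and $\mathbf b$ alone. Up to the dimension factor, (2) attains it whenever $\operatorname{cond}(A)$ is bounded.

Hough and Vavasis [1997] later gave a stable $O(mn^2)$ method, based on complete orthogonal decomposition with a test for dependent rows. Bobrovnikova and Vavasis [2001] gave an iterative method for weights that fall into a few layers. Cox and Higham [1998] analyzed the row-wise backward stability of pivoted Householder QR. Wei [2005] characterized stable perturbations by the preservation of ranks of row blocks, and Wei and Liu [2007] built a Gram–Schmidt method on this principle. The mixed-precision bounds of Carson and Oktay [2024] depend on $D$.

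We know of no earlier proof of a bound like (2) for a polynomial-time working-precision method. Section 4 shows that small row-wise backward errors do not imply such a bound, even if they preserve the ranks of all leading blocks of rows.

## 3 Balancing the projector

The entries $p_{ij}$ of $P$ can be of order $\bar\chi_A$, and an error analysis tends to pay this factor each time $P$ appears. The next theorem gives coordinates in which the factor is absent.

Define the local constant

$$\chi_{A,D}=\max\{\|G(D')\|:D'\in\mathcal D,\ D/2\le D'\le D\}\le\chi_A,$$

and let $\mathbf e_i$ be the $i$th coordinate vector.

**Theorem 2.** *Under A1 and A2 there are numbers $\rho_1,\dots,\rho_m\in[1,\bar\chi_A]$ such that, for all $i$ and $j$,*

(a) $|p_{ij}|\,\rho_j\le16\rho_i$, *and*

(b) $\rho_i\|G\mathbf e_i\|\le2\chi_{A,D}$.

Either property is easy to obtain alone: take $\rho_i=\sqrt{d_i}$ for (a), or $\rho_i=1$ for (b). The point is that one scaling gives both.

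We construct $\rho$ from heaviest paths. This is a standard device in matrix scaling (Schneider and Schneider [1991]), and Dadush et al. [2020] use a related graph to reduce $\bar\chi_A$ by rescaling. The idea of bounding long products of entries through diagonal perturbations is in the spirit of Rump [1997].

The matrix $D^{-1/2}PD^{1/2}$ is an orthogonal projector. Cyclic products and principal minors are invariant under diagonal similarity. Hence, for all indices $i_0,\dots,i_k$ and every index set $T$,

$$|p_{i_0i_1}p_{i_1i_2}\cdots p_{i_ki_0}|\le1,\qquad1\le\det(I+P_{TT})\le2^{|T|}.\tag{5}$$

A *path* is a sequence of distinct indices $i_0,\dots,i_k$ with $k\ge0$. Its *weight* is $16^{-k}|p_{i_0i_1}\cdots p_{i_{k-1}i_k}|$, which is 1 if $k=0$. Let $\rho_i$ be the largest weight of a path starting at $i$.

**Lemma 1.** *Let $\mathbf f\in\mathbb R^n$ and $\mathbf g=G^T\mathbf f$. Suppose that $|\mathbf f^TG(D')\mathbf e_j|\le\gamma$ for all $j$ and all $D'\in\mathcal D$ with $D/2\le D'\le D$. Then $|g_i|\rho_i\le2\gamma$ for all $i$.*

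**Proof.** Choose a path $i_0,\dots,i_k$ for which $|g_{i_0}|$ times the weight is largest. Put $\pi_0=g_{i_0}$ and $\pi_s=p_{i_{s-1}i_s}$ for $1\le s\le k$. We must show that $16^{-k}|\pi_0\cdots\pi_k|\le2\gamma$. This is clear if $k=0$ or the product is zero, so assume neither holds. We estimate one determinant from above and from below.

Let $j=i_k$ and $U=\{i_0,\dots,i_{k-1}\}$. For $T\subseteq U$ define

$$\psi(T)=\det\begin{pmatrix}g_j&\mathbf g_T^T\\P_{Tj}&P_{TT}\end{pmatrix}.$$

Let $D'$ be obtained by halving $d_i$ for each $i\in T$, and let $E$ have the columns $\mathbf e_i$, $i\in T$. Then

$$G(D')=(I+GEE^TA)^{-1}G(I+EE^T).$$

Since $j\notin T$, the Woodbury formula gives

$$\mathbf f^TG(D')\mathbf e_j=g_j-\mathbf g_T^T(I+P_{TT})^{-1}P_{Tj}.$$

Multilinearity of the determinant and the Schur complement formula now yield

$$\sum_{T'\subseteq T}\psi(T')=\det\begin{pmatrix}g_j&\mathbf g_T^T\\P_{Tj}&I+P_{TT}\end{pmatrix}=\det(I+P_{TT})\;\mathbf f^TG(D')\mathbf e_j.$$

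By (5), this is at most $2^{|T|}\gamma$ in magnitude. Inclusion–exclusion gives

$$|\psi(U)|\le\sum_{T\subseteq U}2^{|T|}\gamma=3^k\gamma.\tag{6}$$

For the lower estimate, define a matrix $N$ with indices $0,\dots,k$ by $N_{0t}=g_{i_t}$ and $N_{st}=p_{i_{s-1}i_t}$ for $s\ge1$. Then $|\det N|=|\psi(U)|$ and $N_{ss}=\pi_s$.

If $t>s$, compare the chosen path with the one that omits $i_s,\dots,i_{t-1}$. Maximality implies

$$|N_{st}|\le16^{-(t-s)}|\pi_s\cdots\pi_t|.$$

If $t<s$, apply (5) to the cycle through $i_t,\dots,i_{s-1}$ to get

$$|N_{st}|\,|\pi_{t+1}\cdots\pi_{s-1}|\le1.$$

Set $\tau_s=4^{-s}|\pi_1\cdots\pi_s|$ and $N'_{st}=\tau_sN_{st}/(\pi_s\tau_t)$. The matrix $N'$ has unit diagonal, and the last two inequalities say that $|N'_{st}|\le4^{-|s-t|}$. Its off-diagonal absolute row sums are therefore below $2/3$. By Gershgorin's theorem, every eigenvalue of $N'$ has modulus at least $1/3$. Thus

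$$|\psi(U)|=|\pi_0\cdots\pi_k|\,|\det N'|\ge3^{-k-1}|\pi_0\cdots\pi_k|.$$

Together with (6), this gives $16^{-k}|\pi_0\cdots\pi_k|\le3(9/16)^k\gamma\le2\gamma$. ∎

**Proof of Theorem 2.** The path with $k=0$ shows that $\rho_i\ge1$. By (5), removing a cycle from a sequence of indices does not decrease its weight. So $\rho_i$ is also the largest weight of any sequence starting at $i$, and (a) follows.

For (b), apply Lemma 1 with $\mathbf f$ a unit vector parallel to $G\mathbf e_i$ and $\gamma=\chi_{A,D}$.

Finally, the choice $\mathbf f=\mathbf a_l$, $\gamma=\bar\chi_A$ gives $|p_{li}|\rho_i\le2\bar\chi_A$. Hence $\rho_l\le\max\{1,\max_i|p_{li}|\rho_i/16\}\le\bar\chi_A$. ∎

## 4 Limits on the attainable accuracy

### 4.1 A lower bound for all algorithms

The following adaptation of the classical argument for square systems shows what we should aim for.

**Theorem 3.** *Let $A$ be a floating-point matrix whose $n\times n$ submatrices are all nonsingular. Suppose $u\le1/100$ and $u\phi_A\le1/2$. Then there are floating-point $D\in\mathcal D$ and $\mathbf b\ne\mathbf 0$, and a real matrix $A'$ with*

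$$\|A-A'\|_F\le u\|A'\|_F,\qquad\chi_A/2\le\chi_{A'}\le2\chi_A,$$

*such that the solutions for $A$ and $A'$ satisfy $\|\mathbf y-\mathbf y'\|\ge\frac13u\phi_A\chi_A\|\mathbf b\|$.*

Under A4, the input $\tilde A=A$ is legitimate for both problems. Every algorithm therefore errs by at least $\frac16u\phi_A\chi_A\|\mathbf b\|$ on one of them, whatever precision it uses internally.

When $u\phi_A$ is near $1/2$, this is a fixed fraction of the largest possible $\|\mathbf y\|$. So the hypothesis in (2) also has the right form. For square $A$ we have $\bar\chi_A=1$ and $\phi_A=\operatorname{cond}(A)$, so the ideal bound of Section 2 is not attainable for all $A$ under A4.

**Proof.** By Theorem 1, some basis $B$ has $\sigma_{\min}(A_B)=\sigma=1/\chi_A$. Let $\mathbf v,\mathbf w$ be corresponding unit singular vectors, with $A_B\mathbf v=\sigma\mathbf w$. Put $\delta=u\|A\|/2\le\sigma/4$, and obtain $A'$ by adding $\delta\mathbf w\mathbf v^T$ to the block $A_B$.

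Then $\|A-A'\|_F=\delta\le u\|A'\|_F$. The smallest singular value of each $n\times n$ submatrix moves by at most $\sigma/4$, so Theorem 1 gives the bounds on $\chi_{A'}$. Moreover,

$$A_B^{-1}-(A'_B)^{-1}=\frac{\delta}{\sigma(\sigma+\delta)}\mathbf v\mathbf w^T,\qquad\frac{\delta}{\sigma(\sigma+\delta)}\ge0.4\,u\phi_A\chi_A.$$

Let $\mathbf b_B$ be $\mathbf w$ rounded to floating point, and let the other entries of $\mathbf b$ vanish. Then $|\mathbf w^T\mathbf b_B|\ge0.98\|\mathbf b\|$. Take $d_i=1$ on $B$ and $d_i=2^k$ elsewhere. As $k\to\infty$, the two solutions tend to $-A_B^{-1}\mathbf b_B$ and $-(A'_B)^{-1}\mathbf b_B$. Since $0.4\cdot0.98>1/3$, a large $k$ suffices. ∎

### 4.2 Backward stability is not enough

Let $t\le1/2$ be a power of two with $2u\le t^2$, and consider

$$A(\delta)=\begin{pmatrix}0&1&1\\t&1+\delta&1\\0&1+t&1\\1&0&0\end{pmatrix},\qquad D=\operatorname{diag}(d,d,1,1),\qquad\mathbf b=-\mathbf e_2.$$

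In $A=A(0)$, rows 1, 2 and 4 are dependent. The other three $3\times3$ submatrices have inverses of norm $\Theta(1/t)$. Thus $\chi_A$ and $\phi_A$ are $\Theta(1/t)$.

As $d\to0$, the first two rows become the constraints $y_3=-y_2$ and $ty_1+\delta y_2=1$. The limiting solution minimizes $t^2y_2^2+y_1^2$ subject to them, which gives

$$y_2=\frac{\delta}{t^4+\delta^2}.$$

The matrix $\tilde A=A(2u)$ satisfies A4. Passing from $A$ to $\tilde A$ changes this value by at least $u/t^4$, which is of order $u\chi_A^4$. Yet only one entry has changed, by a relative amount $2u$, and every leading block of rows has kept its rank.

So backward error statements of this kind cannot alone give an exponent below four. Nor would it suffice to solve the stored problem exactly. An algorithm that attains (2) must recognize dependences in $A$ that the ordering by weight does not reveal.

## 5 A balanced hybrid algorithm

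We first fix some conventions. After an exact scaling by a power of two, we may assume that $1/4\le\|A\|_F\le1$ and $\|\tilde A\|_F\le1$. Then $1\le\chi_A\le4\sqrt m\,\phi_A$. Put

$$\epsilon=C_0m^2u,\qquad\eta=\epsilon\chi_A,\qquad L=\lceil\log_2(1/u)\rceil.$$

We assume from now on that $\eta\le10^{-3}$, which the hypothesis of Theorem 4 will imply. In particular $\bar\chi_A\le2^L$. Constants in $O(\cdot)$ are absolute, and integer operations on exponents are exact and have unit cost.

The absolute constant $C_0\ge3$ is chosen so that the following standard facts hold (Higham [2002], Chapter 3 and Theorem 20.3).

- An inner product $\mathbf v^T\mathbf w$ of length at most $m+1$ is computed with error at most $\epsilon|\mathbf v|^T|\mathbf w|$. Quantities $\|\mathbf v\|$ and $1+\|\mathbf v\|$, and the products and quotients of them used below, have relative error at most $\epsilon$.
- Let $M$ have full column rank, at most $m$ rows, and $\sigma_{\min}(M)>\epsilon\|M\|_F$. Householder QR applied to $\min\|M\mathbf z-\mathbf f\|$ returns the exact solution for data $M+\Delta M$, $\mathbf f+\Delta\mathbf f$ with $\|\Delta M\|_F\le\epsilon\|M\|_F$ and $\|\Delta\mathbf f\|\le\epsilon\|\mathbf f\|$.

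All square systems and least squares problems below are solved by Householder QR.

We also need a perturbation bound for consistent systems. Suppose $M$ has full column rank, $M\mathbf z=\mathbf f$, $\|M^\dagger\|\le\mu$ and $\mu\|E\|\le1/2$. If $\hat{\mathbf z}$ is the least squares solution for $M+E$ and $\mathbf f+\boldsymbol\xi$, then $\hat{\mathbf z}-\mathbf z=(M+E)^\dagger(\boldsymbol\xi-E\mathbf z)$. Hence

$$\|\hat{\mathbf z}-\mathbf z\|\le2\mu\,(\|\boldsymbol\xi\|+\|E\|\,\|\mathbf z\|).\tag{7}$$

For $S\in\mathcal D$ and a basis $B$, define the *scaled basis*

$$X(S,B)=S^{-1}AA_B^{-1}S_{BB}.$$

Its range is that of $S^{-1}A$, and its rows indexed by $B$ form the identity matrix. The next lemma is proved in Section 7.

**Lemma 2.** *Given $\tilde A$ and any floating-point $S\in\mathcal D$, one can compute a basis $B$ of $A$ and a matrix $\hat X$ with the following properties. The entries of $X=X(S,B)$ are at most 4 in magnitude, and $|\hat X-X|\le10\eta|X|$ entrywise. The cost is $O(mn^3L+m\log m)$ operations.*

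Let $R=\operatorname{diag}(2^{r_1},\dots,2^{r_m})$, where the $r_i$ are nonnegative integers. We call $R$ *admissible* if all entries of $P^R=R^{-1}PR$ are at most 36 in magnitude.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $C_1m^4\eta\le1$ and $R$ is admissible, then every entry of $P^R$ can be computed with error at most $C_1m^4\eta$. This takes two applications of Lemma 2 and $O(m^2n)$ further operations.*

**Proof.** Use Lemma 2 to obtain $X=X(R,B)$ and $Y=X(DR^{-1},B')$. They equal $R^{-1}A$ and $RD^{-1}A$, respectively, times nonsingular matrices on the right. Consequently $K=Y^TX$ is nonsingular and

$$P^R=XZ,\qquad Z=K^{-1}Y^T.\tag{8}$$

We form $K$, solve for the columns of $Z$, and multiply by $X$.

Since $X_B=I$ and $Y_{B'}=I$, both $Z$ and $K^{-1}$ are submatrices of $P^R$. Thus $\|K^{-1}\|\le36m$, and each column of $Z$ has norm at most $36\sqrt m$.

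We have $\|X\|_F,\|Y\|_F\le4m$. Including the backward error of the solver, $K$ is therefore perturbed by $O(m^2\eta)$ and each right-hand side by $O(m^{1/2}\eta)$. For large enough $C_1$, (7) applies and shows that each column of $Z$ has error $O(m^{7/2}\eta)$. The rows of $X$ have norm at most $4\sqrt m$, so each entry of the computed product has error $O(m^4\eta)$. ∎

The following lemma, proved in Section 6, says that the scaling of Theorem 2 can be matched in floating point.

**Lemma 4.** *If $C_1m^4\eta\le1$, one can find an admissible $R$ with $2^{r_i}\le2\rho_i$ for all $i$. This takes $O(L\log(mL))$ rounds, each consisting of one application of Lemma 3 and $O(m^2)$ further operations.*

The **balanced hybrid algorithm** is as follows.

1. Find $R$ by Lemma 4.
2. Compute $P^R$ by Lemma 3, and form $\hat{\mathbf v}\approx P^R(R^{-1}\mathbf b)$.
3. Return the computed solution $\hat{\mathbf y}$ of $\min\|R^{-1}\tilde A\mathbf y+\hat{\mathbf v}\|$. If $D\mathbf x$ is wanted, also return the computed value $\hat{\mathbf z}$ of $\mathbf b-R\hat{\mathbf v}$.

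The matrix $P^R$ projects onto the range of $R^{-1}A$ along $R^{-1}D\ker A^T$. For $R=I$ these are the two spaces of the NSH method. For $R=D^{1/2}$ they are those of the bi-scaled hybrid method, which Vavasis [1992] also suggested. Our $R$ depends on $A$ as well as on $D$.

**Theorem 4.** *There is an absolute constant $C$ such that, under A1–A4 and the condition $Cm^8u\phi_A\le1$, the balanced hybrid algorithm satisfies*

$$\|\mathbf y-\hat{\mathbf y}\|\le Cm^8u\phi_A\,\chi_{A,D}\|\mathbf b\|\le Cm^8u\,\chi_A^2\|A\|\,\|\mathbf b\|$$

*and*

$$\|D\mathbf x-\hat{\mathbf z}\|\le Cm^8u\phi_A\,\bar\chi_A\|\mathbf b\|.$$

*It takes $O\big((m^2n+mn^3L)L\log(mL)\big)$ operations.*

**Remarks.**

1. Nothing is assumed about $\chi_{\tilde A}$, which can be far larger than $\chi_A$.
2. Taking $\mathbf b=\mathbf e_1,\dots,\mathbf e_m$ gives $G$ with error at most $Cm^{17/2}u\phi_A\chi_A$. This also covers the dual case $\mathbf b=\mathbf 0$, $\mathbf c\ne\mathbf 0$ of (1), in which $\mathbf x=G^T\mathbf c$.

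**Proof.** We have $\eta\le4C_0m^{5/2}u\phi_A$. For large $C$, therefore, $\eta\le10^{-3}$ and Lemmas 3 and 4 apply.

Let $M=R^{-1}A$ and $\mathbf v=P^RR^{-1}\mathbf b=R^{-1}P\mathbf b$. Then $M\mathbf y=-\mathbf v$, so the exact problem in step 3 is consistent. Since $R\ge I$, admissibility and Lemma 3 give

$$\|\mathbf v\|\le36m\|\mathbf b\|,\qquad\|\hat{\mathbf v}-\mathbf v\|=O(m^5\eta)\|\mathbf b\|.$$

The matrix $GR$ is a left inverse of $M$. By Lemma 4 and Theorem 2(b), its columns have norm at most $4\chi_{A,D}$. Hence

$$\|M^\dagger\|\le\|GR\|\le\mu:=4\sqrt m\,\chi_{A,D}.$$

Because $R\ge I$, the error in $\tilde A$ and the backward error of the solver together perturb $M$ by a matrix $E$ with $\|E\|\le2\epsilon$. The right-hand side is perturbed by $O(m^5\eta)\|\mathbf b\|$. Also $\mu\|E\|\le8\sqrt m\,\eta\le1/2$ and $\|E\|\,\|\mathbf y\|\le2\eta\|\mathbf b\|$. So (7) yields

$$\|\hat{\mathbf y}-\mathbf y\|=O(m^{11/2}\eta)\,\chi_{A,D}\|\mathbf b\|=O(m^8u\phi_A)\,\chi_{A,D}\|\mathbf b\|.$$

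For the second bound, use $D\mathbf x=\mathbf b-R\mathbf v$ and $\|R\|\le2\bar\chi_A$. The error inherited from $\hat{\mathbf v}$ is $O(m^5\eta)\bar\chi_A\|\mathbf b\|$, and the subtraction adds $O(mu)\bar\chi_A\|\mathbf b\|$. The operation count follows from Lemmas 2–4. ∎

## 6 Obtaining $R$ for Theorem 4

We need $P$ in order to find a good scaling, and an admissible scaling in order to compute $P$. We therefore start near $D^{1/2}$, which is admissible, and lower the exponents without losing admissibility.

**Proof of Lemma 4.** Initially let $r_i=\lfloor\frac12\log_2d_i\rfloor$, shifted by a common integer so that $\min_ir_i=0$. Since $|p_{ij}|\le\sqrt{d_i/d_j}$, the entries of $P^R$ are at most 2 in magnitude.

In each round, compute $P^R$ by Lemma 3. Every entry has error at most 1. Call a pair $(i,j)$, $i\ne j$, *weak* if its computed entry is at most 17 in magnitude, and *strong* otherwise. The exact entry has magnitude at most 18 for a weak pair, and more than 16 for a strong pair.

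Give the arc from $i$ to $j$ the integer length

$$\ell_{ij}=\begin{cases}\min\{L,\ r_i-r_j-1\}&\text{if }(i,j)\text{ is weak},\\\min\{L,\ r_i-r_j\}&\text{if }(i,j)\text{ is strong}.\end{cases}$$

The new exponent $r'_i$ is the greatest length of a path starting at $i$, where the trivial path has length zero. Thus $0\le r'_i\le mL$. The reduced lengths $r_i-r_j-\ell_{ij}$ are nonnegative. So no cycle has positive length, and Dijkstra's algorithm finds all the $r'_i$ in $O(m^2)$ operations.

We first check admissibility. We have $|p_{ij}|\le\bar\chi_A\le2^L$, and $p_{ij}$ is $2^{r_i-r_j}$ times the corresponding entry of $P^R$. For both kinds of pair it follows that $|p_{ij}|\le36\cdot2^{\ell_{ij}}$. Since $r'_i\ge\ell_{ij}+r'_j$ and $|p_{ii}|\le1$, the new scaling is admissible.

Next we measure progress. Put $\lambda_i=\log_2\rho_i\in[0,L]$. For a strong pair, Theorem 2(a) gives

$$16\cdot2^{r_i-r_j}<|p_{ij}|\le16\cdot2^{\lambda_i-\lambda_j},$$

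so $\ell_{ij}\le\lambda_i-\lambda_j$. For a weak pair, $\ell_{ij}\le L\le\lambda_i-\lambda_j+2L$.

Suppose a longest path from $i$ has $q$ weak arcs. Summing these bounds along the path gives

$$r'_i-\lambda_i\le2Lq.$$

Summing the bounds in the definition of $\ell_{ij}$ instead gives

$$r'_i-\lambda_i\le r_i-\lambda_i-q.$$

In both sums we have dropped a nonpositive term belonging to the last index of the path. Adding $2L$ times the second inequality to the first, we obtain

$$r'_i-\lambda_i\le\frac{2L}{2L+1}(r_i-\lambda_i).$$

After one round $r_i-\lambda_i\le mL$. After $\lceil(2L+1)\ln(mL)\rceil$ more rounds, $r_i-\lambda_i\le1$ for every $i$. ∎

## 7 Obtaining the scaled bases

It remains to prove Lemma 2. We use two ideas of Vavasis [1992]: a basis can be selected greedily, and a matrix with small componentwise errors can be scaled without harm. We need a sharper componentwise bound than his, and rank tests that are provably correct under A4.

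Write $\langle\mathbf z\rangle=1+\|\mathbf z\|$. In each solve in this section, the matrix is formed from rows of $\tilde A$ that are independent in $A$. The right-hand side is a row of $\tilde A$ or a coordinate vector. The computed solution is therefore exact for the corresponding data from $A$, perturbed by $E$ and $\boldsymbol\xi$ with $\|E\|,\|\boldsymbol\xi\|\le2\epsilon$. If the unperturbed system is consistent, (3) and (7) give

$$\|\hat{\mathbf z}-\mathbf z\|\le4\eta\langle\mathbf z\rangle.\tag{9}$$

**Lemma 5.** *Let the rows of $A_J$ be independent, with $|J|<n$ and $i\notin J$. Let $\hat{\mathbf z}$ be the computed solution of $\min\|\tilde A_J^T\mathbf z-\tilde{\mathbf a}_i\|$. The computed value of $\|\tilde{\mathbf a}_i-\tilde A_J^T\hat{\mathbf z}\|/\langle\hat{\mathbf z}\rangle$ exceeds $20\epsilon$ if and only if the rows of $A_{J\cup\{i\}}$ are independent.*

**Proof.** The computed value is within $4\epsilon$ of $\omega=\|\mathbf a_i-A_J^T\hat{\mathbf z}\|/\langle\hat{\mathbf z}\rangle\le1$. If the rows are independent, (3) gives $\omega\ge1/(2\chi_A)\ge500\epsilon$.

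Otherwise $\mathbf a_i=A_J^T\mathbf z$ for some $\mathbf z$, and (9) gives $\langle\mathbf z\rangle\le2\langle\hat{\mathbf z}\rangle$. In the perturbed problem, the residual of $\hat{\mathbf z}$ is no larger than that of $\mathbf z$, which is at most $2\epsilon\langle\mathbf z\rangle\le4\epsilon\langle\hat{\mathbf z}\rangle$. Removing the perturbations adds at most $2\epsilon\langle\hat{\mathbf z}\rangle$. Thus $\omega\le6\epsilon$. ∎

Now fix a basis $B$ and let $W=AA_B^{-1}$, with columns indexed by $B$. Denote row $i$ of $W$ by $\mathbf w_i^T$ and column $j$ of $A_B^{-1}$ by $\mathbf h_j$.

Compute each $\hat{\mathbf h}_j$ by a solve with $\tilde A_B$. For $i\notin B$, compute $\hat{\mathbf w}_i$ from $\tilde A_B^T\mathbf w_i=\tilde{\mathbf a}_i$. Then, using the norms of these computed vectors, replace by zero every entry for which

$$|\hat w_{ij}|\le10\epsilon\,\langle\hat{\mathbf w}_i\rangle\,\|\hat{\mathbf h}_j\|.\tag{10}$$

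Set the rows indexed by $B$ equal to the identity, and call the result $\hat W$. The cost is $O(mn^2)$.

**Lemma 6.** *The computed matrix satisfies $|\hat W-W|\le9\eta|W|$. In particular, it has the same zero pattern as $W$.*

**Proof.** Fix $i\notin B$ and $j\in B$, and put $\beta=\langle\mathbf w_i\rangle\|\mathbf h_j\|$. We first show that

$$w_{ij}\ne0\quad\Longrightarrow\quad\beta\le3\chi_A|w_{ij}|.\tag{11}$$

If $w_{ij}\neq 0$, exchanging $j$ for $i$ gives a basis $B'$. For every $\mathbf b$,

$$G_{B'}\mathbf b-G_B\mathbf b=\mathbf h_j\,\frac{b_i-\mathbf w_i^T\mathbf b_B}{w_{ij}},$$

as one checks by multiplying by the rows of $A_{B'}$. Therefore

$$\frac{\|\mathbf h_j\|\,(1+\|\mathbf w_i\|^2)^{1/2}}{|w_{ij}|}=\|G_{B'}-G_B\|\le2\chi_A,$$

and (11) follows because $2\sqrt2<3$.

Since $\|A_B\|\le1$, we have $\|\mathbf h_j\|\ge1$. By (9), $\langle\hat{\mathbf w}_i\rangle$ and $\|\hat{\mathbf h}_j\|$ have relative errors at most $8\eta$. The computed threshold in (10) thus lies between $5\epsilon\beta$ and $20\epsilon\beta$.

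Before any entry is set to zero, we have $(A_B^T+E)\hat{\mathbf w}_i=\mathbf a_i+\boldsymbol\xi$. Hence

$$|\hat w_{ij}-w_{ij}|=|\mathbf h_j^T(\boldsymbol\xi-E\hat{\mathbf w}_i)|\le3\epsilon\beta.$$

If $w_{ij}=0$, the entry is therefore set to zero. If not, (11) gives $|w_{ij}|\ge300\epsilon\beta$, so the entry is kept. Its error is at most $3\epsilon\beta\le9\eta|w_{ij}|$. ∎

To bound the entries of the scaled basis, we use volume-increasing exchanges as in Knuth [1985] and Gu and Eisenstat [1996]. Schork and Gondzio [2017] apply such bases to diagonally scaled matrices in interior point methods.

**Proof of Lemma 2.** Scan the rows in order of nondecreasing $s_i$, keeping each one that is independent of those already kept, until there are $n$. By Lemma 5 every decision is correct for $A$. The result is the greedy basis $B_0$, which minimizes $\det S_{BB}$ over all bases. If the Householder factorization is extended one column at a time, the scan costs $O(mn^2)$ after sorting.

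For the current basis $B$, compute $\hat W$ afresh and form $\hat x_{ij}\approx\hat w_{ij}s_j/s_i$ for $i\notin B$. By Lemma 6, $|\hat X-X|\le10\eta|X|$. If every $|\hat x_{ij}|\le3$, stop; then every $|x_{ij}|\le4$. Otherwise choose an entry with $|\hat x_{ij}|>3$, exchange $j$ for $i$, and repeat.

Each exchange gives a true basis and multiplies $|\det A_B|/\det S_{BB}$ by $|x_{ij}|>2$. For every basis $B$,

$$\det S_{BB}\ge\det S_{B_0B_0},\qquad\frac{|\det A_B|}{|\det A_{B_0}|}\le\|AA_{B_0}^{-1}\|^n\le2^{nL}.$$

There are therefore at most $nL$ exchanges, each costing $O(mn^2)$. ∎

This completes the proof of Theorem 4.

## 8 Reducing the operation count

The exchanges are responsible for the term $mn^3$ in Theorem 4. It can be avoided if we accept a larger dimension factor in the error.

**Theorem 5.** *There are an absolute constant $\alpha$ and a variant of the algorithm for which the error bounds of Theorem 4 hold, with $(2m)^\alpha$ replacing $Cm^8$ in both hypothesis and conclusion. The variant takes $O(m^2nL^2\log(mL))$ operations.*

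We use the row deletion method of de Hoog and Mattheij [2007] and Avron and Boutsidis [2013], slightly modified to tolerate rounding.

**Lemma 7.** *There is an absolute constant $\alpha_0$ with the following property. Let $Q$ be $m\times n$ with orthonormal columns. Suppose we are given $\hat Q$, and that $\delta=\max\{u,\|\hat Q-Q\|\}\le(2m)^{-\alpha_0}$. Then $O(m^2n)$ operations suffice to find $n$ rows $B$ with $\|Q_B^{-1}\|\le3m$.*

**Proof.** Start with $J=\{1,\dots,m\}$ and delete one index at a time. Let $\mathbf q_i^T$ be row $i$ of $Q$. When $|J|=n+s$ with $s\ge1$, put

$$H=(Q_J^TQ_J)^{-1},\quad\Phi=\operatorname{tr}H\ge1,\quad\zeta_i=1-\mathbf q_i^TH\mathbf q_i,\quad\nu_i=\|H\mathbf q_i\|^2.$$

Over $J$, the $\zeta_i$ sum to $s$ and the $\nu_i$ sum to $\Phi$. Hence the largest *score* $\zeta_i/(\nu_i+m^{-2})$ is at least $s/((1+1/m)\Phi)$. We delete an index with the largest computed score.

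Suppose that $\Phi\le8m^2$ and that the scores have errors at most $1/(100m^3)$. The deleted index then has true score at least $s/((1+2/m)\Phi)$. In particular $\zeta_i\ge1/(24m^4)$. By the Sherman–Morrison formula, the new trace is

$$\Phi+\nu_i/\zeta_i\le(1+2/m)(1+1/s)\Phi.$$

Initially $\Phi=n$, so $\Phi\le e^2n(m-n+1)\le8m^2$ throughout. At the end, $\|Q_B^{-1}\|^2\le8m^2$.

To compute the scores, maintain a symmetric matrix $\hat H$ and a matrix $\hat F\approx\hat HQ^T$, initially $I$ and $\hat Q^T$. The score of $i$ is evaluated from $\hat{\mathbf q}_i$ and column $i$ of $\hat F$. On deleting $i$, compute $\mathbf w=\hat H\hat{\mathbf q}_i$ and $\zeta=1-\hat{\mathbf q}_i^T\mathbf w$, and update

$$\hat H\leftarrow\hat H+\mathbf w\mathbf w^T/\zeta,\qquad\hat F\leftarrow\hat F+\mathbf w(\hat Q\mathbf w)^T/\zeta.$$

Each step costs $O(mn)$.

Consider the two discrepancies $\hat H^{-1}-Q_J^TQ_J$ and $\hat F-\hat HQ^T$. An update performed exactly, with $Q$ in place of $\hat Q$, leaves both unchanged.

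Fix a sufficiently large absolute constant $\alpha_1$. While both discrepancies have norm at most $(2m)^{-\alpha_1}$, the bound on $\Phi$ shows that the scores have the required accuracy. Together with the bound on $\zeta_i$, it also shows that $\hat H$, $\hat H^{-1}$, $\hat F$ and $1/\zeta$ are bounded by fixed powers of $2m$, as are the exactly updated matrices. The computed update therefore changes each discrepancy by at most $(2m)^{\alpha_2}\delta$, for an absolute constant $\alpha_2$.

The discrepancies start at norm at most $\delta$, and there are fewer than $m$ updates. Taking $\alpha_0=\alpha_1+\alpha_2+1$ completes the induction. ∎

**Proof of Theorem 5.** We replace the exchanges in Lemma 2. Find the greedy basis $B_0$ as before. Let $S^{(t)}$ be $S$ with the entries indexed by $B_0$ multiplied by $2^{-t}$.

For the greedy basis, $w_{ij}\ne0$ implies $s_j\le s_i$. Since $|w_{ij}|\le\bar\chi_A\le2^L$, the entries of $X(S^{(L)},B_0)$ are at most 1 in magnitude.

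For $t=L-1,\dots,0$, suppose we have a basis $B$ such that $X(S^{(t+1)},B)$ has entries at most $3m$ in magnitude. Then the entries of $X=X(S^{(t)},B)$ are at most $6m$, and its singular values lie in $[1,6m^2]$. Compute $X$ by Lemma 6, and orthonormalize its columns by Householder QR.

The computed factor $\hat Q$ is within $(2m)^{O(1)}u$ of an orthonormal basis for the range of $\hat X+\Delta$, where $\|\Delta\|_F\le(2m)^{O(1)}u\|\hat X\|_F$ (Higham [2002], Section 19.3). Since $\sigma_{\min}(X)\ge1$, it is within $(2m)^{O(1)}\eta$ of an orthonormal basis $Q$ for the range of $X$.

For large $\alpha$, Lemma 7 applies and gives a basis $B'$. The matrix $X(S^{(t)},B')=QQ_{B'}^{-1}$ has norm at most $3m$, so the process can continue.

At $t=0$, one more application of Lemma 6 gives the conclusion of Lemma 2 with $3m$ in place of 4, at total cost $O(m^2nL)$. The bound 4 was used only to estimate norms of $X$ and $Y$ in Lemma 3. Replacing it by $3m$ changes only the power of $m$ in that lemma, and hence in Lemma 4 and Theorem 4. ∎

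## 9 Open questions

The results above are theoretical, and the algorithm has not been tested numerically. Several questions remain.

1. Can (2) be attained in $O(mn^2)$ operations, the cost of the method of Hough and Vavasis [1997]? Would a rank test like (10) make that method attain it?

2. What is the right dimension factor? We have not tried to minimize the factor $m^8$, and Theorem 3 gives no evidence that any such factor is necessary.

3. Theorem 3 uses a generic $A$. For which matrices with exact row dependences can a substantially smaller error be guaranteed?

4. Does Theorem 2 have an analogue for block-diagonal $D$, in cases where the scaled projectors are uniformly bounded?
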